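# On Reading the Diameter of a Cayley Graph from Its Persistence Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Vietoris–Rips filtration of a graph is built from shortest-path distances, yet its persistence diagrams need not reflect the largest of them: a path has the same diagrams as a complete graph. We ask whether this can happen for symmetric graphs, such as the Cayley graphs used in expressivity benchmarks. We prove that, over every field, the last death time of a vertex-transitive graph on $n$ vertices approximates its diameter within a factor $O(\log^3 n)$. For Cayley graphs of abelian groups, the two numbers are equal. Equality fails in general: a non-complete Cayley graph on $60$ vertices has the diagrams of $K_{60}$ in every dimension and over every field.

## 1 Introduction

One measure of the expressivity of a graph descriptor is the set of graph properties that can be recovered from it. Ballester and Rieck [7] examine persistent homology in this way. In one experiment, the Vietoris–Rips filtration separates most pairs of minimal Cayley graphs. In another, it is used to predict the diameter and radius of molecular graphs, with little success. Combining the two settings raises a question that does not appear to have been studied:

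> Do the Vietoris–Rips persistence diagrams of a Cayley graph reveal its diameter?

For arbitrary graphs they do not, because all trees on $n$ vertices have the diagrams of $K_n$ [1]. A tree can be contracted towards its centre, however, while a Cayley graph has no preferred vertex. Symmetry might therefore force homology to be present until the scale reaches the diameter.

**Contributions.** Our main result confirms this up to a polylogarithmic factor, for all vertex-transitive graphs and with no assumption on degree or growth (Theorem 1). We also show that the factor cannot be removed: there are non-complete Cayley graphs whose Vietoris–Rips complexes are contractible at every positive integer scale (Theorem 2). In addition, we identify classes in which the diameter is recovered exactly, and we show that exact recovery

1. can depend on the coefficient field, and
2. requires diagrams of unbounded dimension, even for abelian groups.

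**Guide for readers.** Section 2 fixes notation. Section 3 explains how symmetry produces homology, and Section 4 states the general bound. Section 5 contains the examples, all of which can be checked by hand. Earlier work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 Background & Notation

Graphs are finite, simple and connected, with $n\ge2$ vertices and shortest-path distance $d$. Logarithms are to base $2$. A graph is *vertex-transitive* if some group of automorphisms is transitive on its vertices. Its radius then equals its diameter. The *Cayley graph* of a group with symmetric generating set $X$ joins $g$ to $gx$ for each $x\in X$. A graph is a Cayley graph exactly when some group of automorphisms acts simply transitively on its vertices.

**Vietoris–Rips filtrations.** For an integer $r\ge0$, the complex $\mathrm{VR}_r(G)$ consists of all non-empty vertex sets of diameter at most $r$. In particular, $\mathrm{VR}_1(G)$ is the clique complex of $G$. We use the full filtration, as defined in [7, Section 4]. Cutting it off at a skeleton would add artificial essential classes in the top dimension.

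A complex is *$\mathbb F$-acyclic* if its reduced homology over the field $\mathbb F$ vanishes. Its Euler characteristic $\chi$ is then $1$.

**Definition 1.** The *extinction time* $\xi_{\mathbb F}(G)$ is the largest finite death time in the Vietoris–Rips diagrams of $G$ over $\mathbb F$, taken over all dimensions. Equivalently, it is the least $r$ such that $\mathrm{VR}_s(G)$ is $\mathbb F$-acyclic for all $s\ge r$.

We borrow the word "extinction" from [6]. Since $\mathrm{VR}_r(G)$ is a simplex for $r\ge\operatorname{diam}G$, we have
$$1\le\xi_{\mathbb F}(G)\le\operatorname{diam}G .$$

## 3 Properties of Symmetric Filtrations

The Vietoris–Rips filtration is equivariant, so $\operatorname{Aut}(G)$ acts on each of its complexes. Classical fixed-point arguments [12, 18, 19] then take a metric form.

**Lemma 1.** *Let $H\le\operatorname{Aut}(G)$. Then $H$ has a vertex orbit of diameter at most $r$ in each of the following cases:*

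- *(a) $\chi(\mathrm{VR}_r(G))=1$, and $H$ has prime-power order;*
- *(b) $\mathrm{VR}_r(G)$ is acyclic over some field, and $H$ has a cyclic normal subgroup of prime-power index.*

This already settles the question for many familiar graphs.

**Proposition 1.** *Suppose that*

- *(a) $G$ is a Cayley graph whose generating set is closed under conjugation, or*
- *(b) some transitive group of automorphisms of $G$ has a cyclic normal subgroup of prime-power index.*

*Then $\xi_{\mathbb F}(G)=\operatorname{diam}G$ for every field $\mathbb F$.*

Case (a) contains all Cayley graphs of abelian groups. Case (b) contains those of dihedral groups. It also contains all vertex-transitive graphs of prime-power order, since a Sylow subgroup is transitive on them. Among the data sets of [7], it covers `cay16`, `cay20`, `cay32` and `cay63` entirely.

## 4 The Diameter of Vertex-Transitive Graphs

In general, none of the subgroups in Lemma 1 is transitive. We can still combine one small orbit for each prime, although we have no control over the relative position of the subgroups involved.

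**Proposition 2.** *There is an absolute constant $C$ with the following property. Let $\Gamma\le\operatorname{Aut}(G)$ be transitive, and suppose that every Sylow subgroup of $\Gamma$ has an orbit of diameter at most $r$. Then*
$$\operatorname{diam}G\le r\cdot C\log^3 n .$$
*The factor $C\log^3n$ can be replaced by $\log n$ if $\Gamma$ is solvable, and by $h$ if $\Gamma$ has a subnormal series with $h$ factors, each of prime-power order.*

The non-solvable case uses the classification of finite simple groups. A polylogarithmic factor is unavoidable in this proposition. The Cartesian product of the graphs $K_p$, taken over the first $h$ primes, satisfies the hypothesis with $\Gamma=\mathbb Z/n$ and $r=1$. Its diameter is $h=\Theta(\log n/\log\log n)$.

Together with Lemma 1, the proposition yields our main result.

**Theorem 1.** *For every vertex-transitive graph $G$ and every field $\mathbb F$,*
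$$\xi_{\mathbb F}(G)\;\le\;\operatorname{diam}G\;\le\;\xi_{\mathbb F}(G)\cdot C\log^3 n .$$
*Moreover, $\mathrm{VR}_r(G)$ has non-zero reduced homology over $\mathbb F$ at every scale $r<\operatorname{diam}G/(C\log^3n)$. The smaller factors of Proposition 2 apply under the same hypotheses.*

Thus the diagrams of a vertex-transitive graph of large diameter have no gaps over a long initial range of scales. For a path, by comparison, the ratio $\operatorname{diam}G/\xi_{\mathbb F}(G)$ is $n-1$.

## 5 Examples

We now examine the limits of these results. Table 1 gives an overview.

**Table 1.** Diameters and extinction times of the examples.

| Graph | Vertices | Diameter | Extinction time |
|---|---|---|---|
| Cayley graph of $A_5$ | $60$ | $2$ | $1$ over every field |
| Affine graph $G_q$ | $2q^2(q+1)$ | $2$ | $2$ if $q=0$ in $\mathbb F$, otherwise $1$ |
| Hypercube $Q_N$ | $2^N$ | $N$ | $N$, but $O_k(1)$ in dimensions $\le k$ |

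### 5.1 Cayley Graphs with Trivial Diagrams

A *polygonal complex* $Y$ is a finite connected multigraph with discs attached along simple cycles of length at least $3$, such that every edge lies on a disc. A *flag* is a mutually incident triple (vertex, edge, polygon). Let $\Phi(Y)$ be the graph whose vertices are the flags, with two flags adjacent when they share a cell. The next lemma is a version of a result on clique graphs [14].

**Lemma 2.** *The clique complex of $\Phi(Y)$ is homotopy equivalent to $Y$.*

Applying it to the $2$-skeleton of the Poincaré homology sphere answers the exact form of our question.

**Theorem 2.** *There is a $21$-regular Cayley graph of $A_5$, of diameter $2$, whose Vietoris–Rips diagrams equal those of $K_{60}$ in every dimension and over every field. For each $j\ge2$, there is a Cayley graph $G$ of $A_5\times\mathbb Z/j$, of diameter $2$, such that $\mathrm{VR}_r(G)$ is contractible for all $r\ge1$.*

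Since $K_{60}$ is also a Cayley graph of $A_5$, the diagrams do not determine the diameter even when the group is known.

### 5.2 The Coefficient Field

**Proposition 3.** *For every prime power $q$, there is a vertex-transitive graph $G_q$ of diameter $2$ on $2q^2(q+1)$ vertices such that $\xi_{\mathbb F}(G_q)=1$ if and only if $q\ne0$ in $\mathbb F$.*

The graph $G_3$ has a transitive group of order $9\cdot16$ with a normal subgroup of order $9$. Over the customary field $\mathbb Z_2$, the factor $h$ in Theorem 1 is therefore attained for $h=2$.

### 5.3 Diagrams of Bounded Dimension

The hypercube $Q_N$ is a minimal Cayley graph of an abelian group, so its extinction time is $N$. Low-dimensional diagrams do not show this.

**Proposition 4.** *For every $k\ge1$, there is an $r_k$ such that $\mathrm{VR}_r(Q_N)$ is $k$-connected for all $N$ and all $r\ge r_k$.*

Joining all vertices of $Q_N$ at distance at most $r_k$ thus gives an abelian Cayley graph of diameter $\lceil N/r_k\rceil$. Its diagrams agree with those of a complete graph in all dimensions up to $k$.

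## 6 Discussion

Vertex-transitivity turns the last death time into an estimate of the diameter. The estimate is exact for abelian Cayley graphs and accurate within a polylogarithmic factor in general. This is a statement about expressivity rather than an efficient algorithm, since it uses diagrams of all dimensions.

We have not determined the optimal factor. The largest ratio in our examples is $2$, and we do not know whether the ratio is unbounded. The example after Proposition 2 shows that Sylow subgroups alone cannot prove a constant bound. We also do not know whether extinction time and diameter agree for all *minimal* Cayley graphs, as the generating sets in Theorem 2 are far from minimal.

## Appendix A: Extended Literature Review

Most known relations between persistence and metric size bound lifetimes or death times from above [3, 6, 16]. Lower bounds are available for closed manifolds through the filling radius [16], and for particular graphs such as cycles [1] and hypercubes [4]. Cayley graphs whose diameter is at least a fixed power of their order have a structure theory [8]. Theorem 1 gives information as soon as the diameter exceeds $C\log^3n$.

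Lemma 1 is not new. Its counting argument goes back to Rivest and Vuillemin [19], and its topological form to Oliver [18] and Kahn, Saks and Sturtevant [12]. Proposition 1 is a direct application. Short factorisations of finite groups into suitably chosen solvable or nilpotent subgroups are studied in [11]. In Proposition 2, the subgroups are given and cannot be chosen.

Adamaszek [2] shows that every finite connected complex occurs, up to homotopy, as a wedge summand of the clique complex of a Cayley graph. His construction adds further copies and circles, so it does not provide acyclic examples. Acyclic and contractible vertex-transitive simplicial complexes were found by Oliver (see [12]) and Lutz [17], starting from the $A_5$-action of Floyd and Richardson [10]. Theorem 2 uses the same action and their nerve construction. The additional step, in the spirit of [14], is to pass to a clique complex, as a Vietoris–Rips filtration requires.

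## Appendix B: Theorems & Proofs

Each result is recalled briefly before its proof.

**Lemma 1.** *Under hypothesis (a) or (b), $H$ has an orbit of diameter at most $r$.*

*Proof.* Put $K=\mathrm{VR}_r(G)$. It suffices to find an $H$-invariant simplex, because its vertex set is a union of orbits.

(a) Let $H$ be a $p$-group. If no simplex were invariant, every orbit of simplices would have size divisible by $p$. Then $p$ would divide $\chi(K)=1$.

(b) By the universal coefficient theorem, $K$ is $\mathbb Q$-acyclic. Let $K'$ be its barycentric subdivision. An element of $H$ that preserves a simplex of $K'$ fixes it pointwise.

Let $\langle g\rangle\trianglelefteq H$ have index a power of $p$. By the Hopf trace formula, the subcomplex of $K'$ fixed by $g$ has Euler characteristic equal to the Lefschetz number of $g$, which is $1$. The $p$-group $H/\langle g\rangle$ acts on this subcomplex and, as in (a), preserves one of its simplices. Any vertex of that simplex is an $H$-invariant simplex of $K$. ∎

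**Proposition 1.** *Under hypothesis (a) or (b), $\xi_{\mathbb F}(G)=\operatorname{diam}G$.*

*Proof.* Put $r=\xi_{\mathbb F}(G)$. In case (b), Lemma 1(b) shows that the whole vertex set has diameter at most $r$.

In case (a), choose $g$ with $d(1,g)=\operatorname{diam}G$, and let $\langle g\rangle$ act by left multiplication. Lemma 1(b) gives a vertex $x$ with
$$r\ge d(x,gx)=d(1,x^{-1}gx)=d(1,g).\qquad∎$$

Proposition 2 reduces to a statement about simple groups. For a subset $T$ of a group, $T^w$ denotes the set of products of $w$ elements of $T$. We use the following published facts, in which all implied constants are absolute.

- **(F1)** All but finitely many non-abelian finite simple groups are alternating or of Lie type.
- **(F2)** Let $S$ be simple of Lie type and rank $\rho$, and let $\mathcal C\ne\{1\}$ be a conjugacy class. Every element of $S$ is a product of $O(\rho)$ elements of $\mathcal C\cup\mathcal C^{-1}$ [15].
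- **(F3)** If such an $S$ has a proper subgroup of index $m$, then $\rho=O(\log m)$. For classical groups, see [13, Theorem 5.2.2]. The other groups have bounded rank.
- **(F4)** If $t$ is sufficiently large and $1\le j\le\sqrt t$, every subgroup of $A_t$ of index less than $\binom tj$ contains the pointwise stabiliser of a set of fewer than $j$ points [9, Theorem 5.2A].

**Lemma 3.** *Let $S$ be a non-abelian finite simple group, and let $H<S$ have index $m\ge2$. Let $T$ be a union of Sylow subgroups of $S$, one for each prime dividing $|S|$. Then $S=T^wH$ for some $w=O(\log^3m)$.*

*Proof.* The set $T$ is symmetric and contains $1$. It generates $S$, because no prime divides the index of $\langle T\rangle$. Hence $T^{|S|}=S$, and we may disregard finitely many groups.

We use the following observation.

> $(*)$ Let $P$ and $Q$ be subgroups contained in $T$, and let $M\le S$ normalise $Q$. If $P$ has $c$ orbits on $S/M$, then every conjugate of $Q$ lies in $T^{4c}$.

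To see this, join each coset $xM$ to $axM$ for all $a\in T$. The resulting graph is connected, and each $P$-orbit is a clique. A shortest path meets a clique at most twice, so it has at most $2c-1$ edges. Every coset is therefore of the form $gM$ with $g\in T^{2c-1}$. Every conjugate of $Q$ is then of the form $gQg^{-1}\subseteq T^{4c-1}$, which proves $(*)$.

By (F1), there are two cases.

*Groups of Lie type.* Let $P\subseteq T$ be the Sylow subgroup in the defining characteristic. Let $M$ be a proper parabolic subgroup containing $P$, with unipotent radical $Q$. Then $1\ne Q\le P$.

By the Bruhat decomposition, $P$ has $[W:W_M]$ orbits on $S/M$, where $W$ and $W_M$ are the corresponding Weyl groups. Deleting a suitable end node of the Coxeter diagram makes this index $l+1$ in type $A_l$ and $2l$ in types $B_l$, $C_l$ and $D_l$. In the other types it is bounded.

By $(*)$, the set $T^{O(\rho)}$ contains a non-trivial conjugacy class and its inverse. Now (F2) and (F3) give $S=T^w$ with $w=O(\rho^2)=O(\log^2m)$.

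*Alternating groups.* Let $S=A_t$ with $t$ large, so that $m\ge t$. A Sylow $2$-subgroup of the symmetric group on $t$ points is the automorphism group of a forest of complete binary trees of distinct heights, acting on its $t$ leaves. There are at most $1+\log t$ trees, each of height at most $\log t$.

The orbit of a $3$-set of leaves is determined by three parameters:

- the three trees, if the leaves lie in different trees;
- two trees and one branching level, if exactly two leaves share a tree;
- one tree and two branching levels, otherwise.

There are thus $O(\log^3t)$ orbits. The Sylow $2$-subgroup $P\subseteq T$ has index $2$ in such a group, so it has at most twice as many.

The Sylow $3$-subgroup in $T$ contains a $3$-cycle. Let $Q$ be the group it generates, and let $M$ be the setwise stabiliser of its support. By $(*)$, every $3$-cycle lies in $T^{O(\log^3t)}$. Put
$$j=\left\lfloor\frac{2\log m}{\log t}\right\rfloor+1\le\frac{3\log m}{\log t}.$$

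If $j>\sqrt t$, write each element of $A_t$ as a product of at most $t<j^2$ three-cycles. This gives $w=O(\log^2m\,\log t)$.

If $j\le\sqrt t$, then $\binom tj\ge(t/j)^j\ge t^{j/2}>m$. By (F4), $H$ contains the pointwise stabiliser of a set $\Delta$ with $|\Delta|<j$. Any $g\in A_t$ agrees on $\Delta$ with a product of at most $|\Delta|$ three-cycles: move the points to their images one at a time, using $3$-cycles that avoid the images already reached. This product lies in $gH$, so $w=O(j\log^3t)=O(\log m\,\log^2t)$ suffices.

Both bounds are $O(\log^3m)$ because $t\le m$. ∎

**Proposition 2.** *If every Sylow subgroup of a transitive group $\Gamma$ has an orbit of diameter at most $r$, then $\operatorname{diam}G\le rC\log^3n$, with the stated improvements.*

*Proof.* Fix a vertex $v$ and write $\|g\|=d(v,gv)$. Then $\|gg'\|\le\|g\|+\|g'\|$. By transitivity, we can conjugate each small orbit so that it contains $v$. For every prime $p$, we thereby obtain a Sylow $p$-subgroup $P_p$ with $\|g\|\le r$ for all $g\in P_p$.

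Take a composition series $1=\Gamma_0\trianglelefteq\dots\trianglelefteq\Gamma_h=\Gamma$, and put
$$D_i=\max_{g\in\Gamma_i}\|g\|,\qquad m_i=\frac{|\Gamma_iv|}{|\Gamma_{i-1}v|}.$$
Then $D_0=0$, $D_h=\operatorname{diam}G$ and $\prod_im_i=n$.

In $S_i=\Gamma_i/\Gamma_{i-1}$, let $H_i$ be the image of the stabiliser of $v$ in $\Gamma_i$. It has index $m_i$. Since $\Gamma_i$ is subnormal in $\Gamma$, the intersection $P_p\cap\Gamma_i$ is a Sylow $p$-subgroup of $\Gamma_i$. Its image is therefore a Sylow $p$-subgroup of $S_i$. Let $T_i$ be the union of these images.

Suppose that $S_i=T_i^{w_i}H_i$. Every $g\in\Gamma_i$ can then be written as
$$g=a_1\cdots a_{w_i}\,y\,u,\qquad \|a_l\|\le r,\quad y\in\Gamma_{i-1},\quad uv=v .$$
Hence $D_i\le D_{i-1}+rw_i$.

If $m_i=1$, we take $w_i=0$. Otherwise, we take $w_i=1$ when $S_i$ has prime-power order, and $w_i\le C\log^3m_i$ from Lemma 3 when it does not. With $C\ge1$, this gives
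$$\operatorname{diam}G\le rC\sum_i\log^3m_i\le rC\Big(\sum_i\log m_i\Big)^3=rC\log^3n .$$

If $\Gamma$ is solvable, then every $w_i\le1$, and at most $\log n$ of them are non-zero. For the last assertion, run the same argument on the given series with prime-power factors. ∎

**Theorem 1.** *Below the scale $\operatorname{diam}G/(C\log^3n)$, no Vietoris–Rips complex of a vertex-transitive graph is acyclic. Consequently, $\operatorname{diam}G\le\xi_{\mathbb F}(G)\,C\log^3n$.*

*Proof.* If $\mathrm{VR}_r(G)$ is $\mathbb F$-acyclic, its Euler characteristic is $1$. Lemma 1(a) supplies the hypothesis of Proposition 2, whose bounds therefore hold for $r$. This applies in particular to $r=\xi_{\mathbb F}(G)$. ∎

**Lemma 2.** *The clique complex $K$ of $\Phi(Y)$ is homotopy equivalent to $Y$.*

*Proof.* Flags are the triangles of the barycentric subdivision of $Y$. These triangles cover $Y$, and their non-empty intersections are simplices. By the nerve theorem, $Y$ is homotopy equivalent to the subcomplex $K_0\subseteq K$ formed by sets of flags with a common cell. We collapse $K$ onto $K_0$.

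Let $\sigma\in K\setminus K_0$. We claim that there is a unique flag $f$, the *centre* of $\sigma$, that differs from each member of $\sigma$ in at most one coordinate.

Triples that pairwise differ in only one coordinate all share two cells. Hence $\sigma$ contains flags $a,b$ that agree in exactly one coordinate. It also contains a flag $c$ that differs from them in this coordinate. This flag must meet $a$ in one of the remaining coordinates and $b$ in the other. After renaming, the three flags are
$$(f_1',f_2,f_3),\qquad(f_1,f_2',f_3),\qquad(f_1,f_2,f_3'),\qquad f_i'\ne f_i. \tag{1}$$
The cells $f_1,f_2,f_3$ are pairwise incident, so they form a flag $f$.

Let $z\in\sigma$. If $z$ agreed with $f$ in coordinate $i$ only, it would miss the $i$th flag in (1). If $z$ agreed with $f$ nowhere, it would have to be $(f_1',f_2',f_3')$. The distinct edges $f_2,f_2'$ of the polygon $f_3$ would then both join $f_1$ to $f_1'$, which is impossible. So $f$ is a centre.

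Now suppose that a centre differs from $f$ in coordinate $i$. In the other two coordinates, it must agree with both flags of (1) that contain $f_i$. Those flags differ there, a contradiction. This proves the claim.

Adding or deleting $f$ turns $\sigma$ into another clique outside $K_0$, because the flags (1) remain. By uniqueness, every clique containing (1) has centre $f$. The cliques outside $K_0$ therefore split into pairs $(\sigma,\sigma\cup\{f\})$ with $f\notin\sigma$.

Remove these pairs in order of decreasing size. When we reach $\sigma$, its only remaining proper coface is $\sigma\cup\{f\}$. Each removal is thus an elementary collapse. ∎

**Theorem 2.** *There are Cayley graphs of diameter $2$ whose Vietoris–Rips complexes at all scales $r\ge1$ are acyclic over every field (for $A_5$) or contractible (for $A_5\times\mathbb Z/j$).*

*Proof.* Obtain $Y$ from $K_5$ by attaching the six pentagons
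$$12345,\quad12453,\quad12534,\quad13254,\quad13425,\quad14235 .$$
They form one orbit under $A_5$. The stabiliser of a pentagon is dihedral of order $10$ and acts simply transitively on its flags. Hence $A_5$ acts simply transitively on all $60$ flags, and $G=\Phi(Y)$ is a Cayley graph.

A vertex, an edge and a pentagon lie in $12$, $6$ and $10$ flags, respectively. The three kinds of incident pairs lie in $3$, $2$ and $2$ flags. By inclusion–exclusion, each flag meets $28-7+1=22$ flags including itself, so $G$ is $21$-regular.

Every pentagon visits every vertex. Given two flags, there is thus a flag containing the vertex of the first and the pentagon of the second. It follows that $\operatorname{diam}G=2$.

To compute $H_1(Y;\mathbb Z)$, contract the four edges at vertex $1$. Let $a,b,c,u,v,w$ denote the oriented edges $23,24,25,34,35,45$. The six pentagons give the relations
$$\begin{aligned}
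a+u+w&=0,& b-v+w&=0,& c+u-v&=0,\\
-a+c-w&=0,& -b+c+u&=0,& a-b+v&=0 .
\end{aligned}$$
The first and fourth give $c+u=0$. The third and fifth then give $v=b=0$, and the second and sixth give $w=a=0$. Finally, $u=c=0$.

So $H_1(Y;\mathbb Z)=0$. Since $\chi(Y)=5-10+6=1$, the free abelian group $H_2(Y;\mathbb Z)$ also vanishes.

By Lemma 2, $\mathrm{VR}_1(G)$ is acyclic over $\mathbb Z$, and hence over every field. For $r\ge2$, the complex $\mathrm{VR}_r(G)$ is a simplex. The only points in the diagrams are therefore $59$ copies of $(0,1)$ and one copy of $(0,\infty)$, all in dimension $0$. These are the diagrams of $K_{60}$.

For $j\ge2$, take $j$ copies of $G$ and add all edges between different copies. The result is a Cayley graph of $A_5\times\mathbb Z/j$ of diameter $2$. Its clique complex is a join of at least two connected, $\mathbb Z$-acyclic complexes. It is simply connected and $\mathbb Z$-acyclic, hence contractible. ∎

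**Proposition 3.** *There is a vertex-transitive graph $G_q$ of diameter $2$ whose clique complex is $\mathbb F$-acyclic exactly when $q\ne0$ in $\mathbb F$.*

*Proof.* Regard $\mathbb F_{q^2}$ as a plane over $\mathbb F_q$, and let $\zeta$ generate its multiplicative group. The lines through $0$ are $L_i=\zeta^i\mathbb F_q$, for $i\in\mathbb Z/(q+1)$. Define a polygonal complex $Y_q$ as follows.

- Its vertices are the indices $i$.
- Each coset of $L_i$ is an edge from $i$ to $i+1$.
- Each point $x$ of the plane is a polygon, whose edges are the cosets $x+L_i$.

Put $G_q=\Phi(Y_q)$, which has $2q^2(q+1)$ vertices.

Translations permute the polygons transitively. The maps $x\mapsto\zeta x$ and $x\mapsto x^q$ preserve the polygon $0$, and act on its vertices by $i\mapsto i+1$ and $i\mapsto1-i$. Together, these maps generate a group that is transitive on flags. For $q=3$, it is an extension of the $9$ translations by a group of order $16$. The graph $G_q$ is not complete and every polygon visits every vertex, so $\operatorname{diam}G_q=2$.

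The complex $Y_q$ is connected, and
$$\chi(Y_q)=(q+1)-q(q+1)+q^2=1 .$$
It is therefore $\mathbb F$-acyclic exactly when $H_2(Y_q;\mathbb F)=0$.

A $2$-cycle is a function $\varphi\colon\mathbb F_{q^2}\to\mathbb F$ whose sum on every affine line is zero. Summing over a parallel class gives $\sum_y\varphi(y)=0$. Summing over the lines through a point $x$ then gives $q\,\varphi(x)=0$. If $q\ne0$ in $\mathbb F$, this forces $\varphi=0$. If $q=0$ in $\mathbb F$, the constant function $1$ is a non-zero cycle. Lemma 2 completes the proof. ∎

**Proposition 4.** *For $r$ sufficiently large in terms of $k$, the complex $K_r=\mathrm{VR}_r(Q_N)$ is $k$-connected.*

*Proof.* We show that $\pi_j(K_r,K_{r-1})=0$ for $1\le j\le k+1$ whenever $r$ is large in terms of $k$. This suffices, because $K_r$ is a simplex for $r\ge N$.

Represent a relative class by a simplicial map $f\colon(D,\partial D)\to(K_r,K_{r-1})$, where $D$ is the standard triangulation of a sufficiently fine grid on $[0,1]^j$. Each simplex of $D$ has at most $m=k+2$ vertices. Its number of faces and cofaces is bounded in terms of $k$.

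For each simplex $\sigma$ of $D$, choose a random point $z_\sigma\in\{0,1\}^N$. Each coordinate of $z_\sigma$ is copied from $f(u)$ for a uniformly random vertex $u\in\sigma$, with all choices independent. Note that $z_{\{u\}}=f(u)$.

For $\tau\subsetneq\sigma$, the distance $d(z_\tau,z_\sigma)$ is a sum of independent Bernoulli variables. Its mean is
$$\frac1{|\tau||\sigma|}\sum_{u\in\tau}\sum_{u'\in\sigma}d\big(f(u),f(u')\big)\le r\Big(1-\frac1m\Big),$$
since the terms with $u=u'$ vanish. By the Chernoff bound,
$$\Pr\big[d(z_\tau,z_\sigma)\ge r\big]\le e^{-r/(2m^2)} .$$
Each of these events is independent of all but $O_k(1)$ others. For large $r$, the Lovász local lemma [5] provides a choice with $d(z_\tau,z_\sigma)\le r-1$ for all $\tau\subsetneq\sigma$.

Give $D\times[0,1]$ the usual triangulation with $D$ at the bottom and its barycentric subdivision at the top. Each maximal simplex joins a bottom face $\tau$ to the top barycentres of a chain $\sigma_1\subsetneq\dots\subsetneq\sigma_l$ with $\tau\subseteq\sigma_1$. Map the bottom by $f$, and send the top barycentre of each $\sigma$ to $z_\sigma$.

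A simplex with bottom face $\tau$ is sent to a set of diameter at most $\max(\operatorname{diam}f(\tau),\,r-1)$. We thus obtain a homotopy in $K_r$ that maps both $\partial D\times[0,1]$ and the top into $K_{r-1}$. The relative class is trivial. ∎
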